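# Monte Carlo estimation of mutual information from an unnormalised density

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Mutual information is the objective of Bayesian experimental design (Lindley, 1956) and of contrastive representation learning (van den Oord et al., 2018). For $x,y\sim p(x,y)$ it is

$$I=\mathbb E_{p(x,y)}[\log U(x,y)],\qquad U(x,y)=\frac{p(x,y)}{p(x)p(y)}.\tag{1}$$

Foster (2021) analyses nested, contrastive and multi-level Monte Carlo estimators of $I$ when the likelihood is explicit. That paper remarks that reusing samples affects only their variance. It also notes that their rates carry over to an unnormalised surrogate $\kappa$ for the joint density, although the limit is then only a lower bound on $I$.

We ask what it costs to reach $I$ itself when the surrogate is exact up to normalisation,

$$\kappa(x,y)=a(x)\,b(y)\,U(x,y),\tag{2}$$

with unknown positive functions $a,b$. This covers an unnormalised joint density and a likelihood with an intractable normalising constant. For $R\ge2$ and $0<s\le1$, let $\mathcal M_s(R)$ be the class of such models with $\mathbb E_{p(x,y)}[U^s]\le R^s$. Let $\mathcal M_\infty(R)$ be the smaller class with $U\le R$. In each class $0\le I\le\log R$.

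An *estimator* draws a bounded number of samples, which are free and may be inspected. It evaluates $\kappa$ at no more than $T$ pairs, each consisting of a sampled $x$ and a sampled $y$. It has *accuracy* $\varepsilon$ on a class if, for every model in the class, its error exceeds $\varepsilon$ with probability at most $1/5$. We make two distinctions.

- With *joint samples*, it receives i.i.d. pairs from $p(x,y)$. With a *simulator*, it may also draw further $y\sim p(y|x)$ for any sampled $x$.
- It has a *fixed design* if its choices of samples and pairs do not depend on values of $\kappa$. Otherwise it is *adaptive*.

Every estimator in Foster (2021) has a fixed design and uses joint samples. With an explicit likelihood, such an estimator reaches any fixed accuracy on $\mathcal M_1(R)$ in $\mathcal O(R\log^2R)$ evaluations. Under (2), we prove that the least cost of a fixed accuracy on $\mathcal M_1(R)$ or $\mathcal M_\infty(R)$ has the following order as $R\to\infty$.

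| | Joint samples | Simulator |
|---|---|---|
| Fixed design | $R^2$ | between $R^2/\log^4R$ and $R^2$ |
| Adaptive | between $R^{3/2}$ and $R^2$ | between $R$ and $R\log^5R$ |

Up to logarithms, losing the normalisation squares the cost of fixed designs. Adaptivity and a simulator together recover the loss, and neither does so alone. For fixed designs with joint samples, we also find the minimax rate in $T$: it is $T^{-s/2}$ when $s<1$ and $R^s\ge4$. We do not determine the exponent for adaptive estimators with joint samples.

Earlier limitations concern distribution-free lower bounds on $I$ (McAllester and Stratos, 2020), the variance of particular estimators (Song and Ermon, 2020), or a single normalising constant (Block and Shetty, 2026). We know of no earlier minimax bounds on the evaluation cost under (2). Saad et al. (2022) estimate information from a joint density using proposals with tractable densities. They evaluate the density at new points, so our lower bounds do not apply to them.

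## 2 Nested, leave-one-out and other fixed designs

Arrange the sampled $x$ as rows and the sampled $y$ as columns. Each column has a *parent*, the row from which it was generated. The *design* is the set of evaluated entries, viewed as the edges of a bipartite graph. With fresh inner samples, the design is a forest for Nested Monte Carlo (Ryan, 2003), Prior Contrastive Estimation (PCE; Foster et al., 2020) and multi-level Monte Carlo (Goda et al., 2020). For the leave-one-out estimator (Poole et al., 2019), it is complete.

We first recall the explicit likelihood benchmark. On $\mathcal M_1(R)$, PCE with $m$ inner samples has bias at most $R/(m+1)$ (Foster, 2021, Proposition 3). Each of its summands $B$ satisfies $B\le\log(m+1)$ and $\mathbb E[e^{-B}]\le1$, so $\mathbb E[B^2]\le\log^2(m+1)+2$. A fixed accuracy therefore costs $\mathcal O(R\log^2R)$.

Our lower bounds use random arrays. A *template* is a finitely supported random triple $(c,d,W)$. The row class $c$ and column class $d$ are independent, and the weight $W\ge0$ satisfies $\mathbb E[W|c]=\mathbb E[W|d]=1$. Its information is $J=\mathbb E[W\log W]$. It is *admissible* for $\mathcal M_s(R)$ if $\mathbb E[W^{1+s}]<R^s$, and for $\mathcal M_\infty(R)$ if $\max W<R$.

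A template generates an array $(W_{ij})$ in three steps.

1. The rows receive independent classes.
2. Each column draws its class and its parent entry from the conditional law of $(d,W)$ given the parent's class, size-biased by $W$.
3. All other entries are drawn independently from the law of $W$ given their two classes.

To *run an estimator on an array*, give it independent uniform points of $[0,1)$ as samples. Answer the query $(i,j)$ with

$$W_{ij}\,e^{\alpha_i+\beta_j},\qquad \alpha_i,\beta_j\overset{\text{i.i.d.}}{\sim}\mathrm{Unif}[0,S].\tag{3}$$

Given two arrays, call a set of entries *neutral* if $W_{ij}=W'_{ij}e^{f_i+g_j}$ on that set for some real vectors $f,g$. If the arrays have the same zeros, any set whose non-zero entries form a forest is neutral, since we can solve for $f,g$ along each tree.

Lemmas 9 and 10 in Section 5 give the following principle. *If the arrays of two admissible templates can be coupled so that, for every $S$, the design of the run on $W'$ is neutral with probability at least $1/2$, then*

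$$\varepsilon\ge\tfrac12|J-J'|.\tag{4}$$

One pair of templates will be used repeatedly. Fix $0<\delta\le1$, $M\ge1/\delta$ and $0<\eta<1<\Gamma$. Each class is *rare* with probability $\delta$ and *common* otherwise. Let $\xi\in\{\eta,\Gamma\}$ have mean one, let $\chi$ be an independent $\mathrm{Bernoulli}(1/(\delta M))$ variable, and set

$$W=\begin{cases}1/(1-\delta)&\text{if both classes are common,}\\ M\chi\xi&\text{if both are rare,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

Define $W'$ in the same way with $\xi=1$. We couple the two arrays to have the same classes and the same zeros. Then

$$J-J'=\delta\,\mathbb E[\xi\log\xi]\to\delta\log\Gamma\quad\text{as }\eta\to0.\tag{6}$$

Both templates have $(1+s)$-th moment at most $1+\delta(M\Gamma)^s$. When $\delta=1$, both are bounded by $M\Gamma$.

**Theorem 1** (Designs without cycles)**.** *Suppose the design of an estimator is always a forest. Then its accuracy on $\mathcal M_\infty(R)$ satisfies $\varepsilon\ge\frac12\log R$, whatever the value of $T$.*

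*Proof.* Take $\delta=M=1$ and $\Gamma<R$ in (5). The design is always neutral. Apply (4) and (6), and let $\Gamma\uparrow R$. □

The constant guess $\frac12\log R$ already has this accuracy. Under (2), sample reuse is therefore needed for any worst-case improvement on guessing.

**Theorem 2** (Fixed designs with joint samples)**.** *A fixed design with joint samples and accuracy $\varepsilon$ on $\mathcal M_\infty(R)$ satisfies*

$$\varepsilon\ge\frac12\log\frac{R}{4\sqrt T}.\tag{7}$$

*If it has accuracy $\varepsilon$ on $\mathcal M_s(R)$, where $0<s\le1$ and $R^s\ge4$, then*

$$\varepsilon\ge\frac1{50}\log\left(1+\left(\frac R{\sqrt T}\right)^s\right).\tag{8}$$

*Proof.* Use (5) with $M=4\sqrt T$, and condition on the design, which is independent of the arrays. Merge each column with its parent, noting that the two have the same class. The non-parent entries of the design become a loopless multigraph with at most $T$ edges and multiplicities at most two.

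Its adjacency matrix $A$ is symmetric with $\operatorname{tr}A^2\le4T$. Hence it has at most $\operatorname{tr}A^k\le(4T)^{k/2}$ cycles of length $k\ge2$. A given such cycle has only rare vertices and non-zero edges with probability $\delta^k(\delta M)^{-k}=M^{-k}$. The probability that any cycle does so is at most

$$\sum_{k\ge2}\left(\frac{2\sqrt T}{M}\right)^k=\frac12.\tag{9}$$

Otherwise, the non-zero rare entries of the design form a forest. The common entries agree in the two arrays and occupy different rows and columns from the rare ones. The design is then neutral, so (4) applies.

If $R>M$, taking $\delta=1$ and $\Gamma\uparrow R/M$ gives (7), which is trivial otherwise. When $R>2M$, (7) implies (8). When $R\le2M$, take $\Gamma=2$ and $\delta=\frac12(R/(2M))^s$. Since $R^s\ge4$, we have

$$\delta M=\tfrac12(R/2)^sM^{1-s}\ge1,\qquad 1+\delta(2M)^s<R^s.$$

The templates are therefore well defined and admissible. Thus $\varepsilon\ge\frac12\delta\log2\ge\frac{\log2}{32}(R/\sqrt T)^s$, which implies (8). □

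A simulator defeats this example, because many children of one row can be evaluated against a second row, creating cycles cheaply. We therefore hide the information where it can only be read by comparing many entries of a single column. The device is moment matching, as used for entropy estimation by Wu and Yang (2016).

**Theorem 3** (Fixed designs with a simulator)**.** *Let $m=\lceil\log_2(8T)\rceil$. A fixed design with a simulator and accuracy $\varepsilon$ on $\mathcal M_\infty(R)$ satisfies*

$$\varepsilon\ge\frac14\log\frac{R}{64m^2\sqrt T}.\tag{10}$$

*Proof.* Let $M=4\sqrt T$. We may assume the bound is positive, and choose $4<\Gamma<R/M$. Lemma 11 gives two finitely supported laws for a parameter $\theta\in[1/\Gamma,1]$. Their first $m$ moments agree, and their values of $\mathbb E[\log(1/\theta)]$ differ by at least $\log(\sqrt\Gamma/(4m))$.

Each law defines a template with a single row class and with column class $\theta$. An entry is non-zero with probability $1/M$. A non-zero entry is *heavy* with probability $\theta$ and *light* otherwise. The respective weights are

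$$M/z_\theta\quad\text{and}\quad\eta M/z_\theta,\qquad z_\theta=\theta+\eta(1-\theta).$$

Both templates are bounded by $M\Gamma<R$, and $J\to\log M+\mathbb E[\log(1/\theta)]$ as $\eta\to0$.

Condition on the design, and give the two arrays the same zeros. Call a non-zero, non-parent entry of the design a *hit*. Call a hit in row $i$ *exposed* if there is another hit in row $i$, or a hit in a column whose parent is $i$.

By Markov's Inequality, there are at most $8T/M=M/2$ hits with probability at least $7/8$. Fix a column and condition on the hits outside it. If there are at most $M/2$ of them, the exposed hits of this column must lie in a known set of at most $M$ rows. There are more than $m$ such hits with probability at most $1/(m+1)!\le2^{-m}$. The design meets at most $T$ columns. So, with probability at least $3/4$, no column has more than $m$ exposed hits.

Given such a pattern of zeros, the heavy and light labels of the exposed hits have the same joint law in both arrays. Indeed, the columns are independent, and the label probabilities within a column are expectations of polynomials in $\theta$ of degree at most $m$. Couple these labels to be equal. With probability at least $1-2T\eta\Gamma$, all parent entries in the design are heavy in both arrays. For small $\eta$, both events hold with probability at least $1/2$.

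On these events the design is neutral, as we now check.

- For each column containing a hit, set $e^{g_j}=z_{\theta'_j}/z_{\theta_j}$. Set $f_i=0$ for each row without an unexposed hit. This matches all exposed hits, and all evaluated parent entries of columns containing a hit.
- A row with an unexposed hit has no other hit, and its children have none. Choose $f_i$ to match that one entry.
- For each column without a hit, choose $g_j$ to match its parent entry.

Now apply (4), and let $\eta\to0$ and $\Gamma\uparrow R/M$. □

## 3 The permanent estimator and multi-level Monte Carlo

We now show that Theorem 2 is essentially sharp. From $n$ joint samples, define

$$C_n=\frac1n\log\frac{\prod_{i=1}^n\kappa(x_i,y_i)}{\frac1{n!}\sum_{\sigma\in S_n}\prod_{i=1}^n\kappa(x_i,y_{\sigma(i)})}.\tag{11}$$

This takes $n^2$ evaluations of $\kappa$, which is the only cost we count. The sum is a permanent, and can be approximated in randomised polynomial time (Jerrum et al., 2004). The functions $a,b$ cancel, so with $U_i=U(x_i,y_i)$,

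$$nC_n=\sum_{i=1}^n\log U_i-\log L_n,\qquad L_n=\frac1{n!}\sum_\sigma\prod_iU(x_i,y_{\sigma(i)}).\tag{12}$$

Removing nuisance factors by conditioning on unordered samples goes back to Kalbfleisch (1978), and Harchaoui et al. (2020) use the same permutation weights for entropic transport. The variable $L_n$ is the likelihood ratio of the broken sample problem. Bai and Hsing (2005) and Jiao et al. (2025) compute its second moment under independence by a cycle expansion. We use a damped version of their expansion, which remains finite when the $\chi^2$-divergence is infinite.

For $0<s<1$ and for $s=1$ respectively, put

$$\Phi_s(n)=n\log\big(1+(R/n)^s\big),\qquad\Phi_1(n)=n\log(1+R/n)+R\log(1+n/R).$$

Both functions increase with $n$. Below, $c_s$ denotes a constant depending only on $s$, whose value may change.

**Theorem 4** (Bias and fluctuation of $C_n$)**.** *On $\mathcal M_s(R)$ with $0<s\le1$, we have*

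$$\|\log L_n\|_2\le c_s\Phi_s(n)\quad\text{and}\quad0\le I-\mathbb E[C_n]\le c_s\Phi_s(n)/n.\tag{13}$$

*Proof.* Write $\mathbb E_0$ for expectation when all the $x_i$ and $y_i$ are independent with their marginal laws. Symmetrising over the order of the $y_i$ gives

$$\mathbb E[1/L_n]=\mathbb E_0\left[\frac{\prod_iU_i}{L_n};\,L_n>0\right]\le1.\tag{14}$$

For the upper tail, let $g=(1+U/n)^{-1}$ and $g_i=g(x_i,y_i)$. We claim that

$$\mathbb E\Big[L_n\prod_ig_i\Big]\le e^\tau,\qquad\tau=\mathbb E_{p(x,y)}[U\log(1+n/U)].\tag{15}$$

The expectation of the term indexed by $\sigma$ factorises over the cycles of $\sigma$. With indices taken cyclically, a cycle of length $k$ contributes

$$t_k=\mathbb E_0\prod_{i=1}^kU_i\,g_i\,U(x_i,y_{i+1}).$$

We show that $t_k\le\mathbb E_{p(x,y)}[Ug^k]$. For $k=1$ this is an equality. For $k\ge2$, the AM–GM Inequality gives $\prod_ig_i\le\frac1k\sum_i(g_ig_{i+1})^{k/2}$. Writing $V=Ug^{k/2}$, cyclic symmetry then gives

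$$t_k\le\mathbb E_0\big[V(x_1,y_1)V(x_2,y_2)\,U(x_1,y_2)\,Q(x_2,y_1)\big].$$

Here $Q$ is the product of the remaining factors $U$, which form a path from $x_2$ to $y_1$, integrated over its interior variables. Both $U$ and $Q$ integrate to one in either argument. Bounding the product of the two factors $V$ by the average of their squares gives $t_k\le\mathbb E_0[V^2]=\mathbb E_{p(x,y)}[Ug^k]$.

By the exponential formula for permutations, the left side of (15) is the coefficient of $z^n$ in $\exp(\sum_kt_kz^k/k)$. All coefficients are non-negative, so it is at most $\exp(\sum_kt_k/k)$. Since $\sum_kg^k/k=\log(1+n/U)$, the claim follows.

Any variable $\zeta$ with $\mathbb E[e^\zeta]\le1$ has $\|\zeta_+\|_2\le\sqrt2$. Hence (14) and (15) give

$$\|\log L_n\|_2\le\Big\|\sum_i\log(1+U_i/n)\Big\|_2+\tau+2\sqrt2.\tag{16}$$

Let $v=(R/n)^s$ and $\varphi=\log(1+v)$, so that $n\varphi\ge\log2$. Then

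$$s\log(1+U_i/n)\le\varphi+Y_i,\qquad Y_i=\log\left(1+\frac{(U_i/n)^s}{1+v}\right).$$

Both $\log(1+z)$ and its square are at most $z$ for $z\ge0$. So $\mathbb E[Y_i]$ and $\mathbb E[Y_i^2]$ are at most $v/(1+v)\le\varphi$. By independence, the first term of (16) is at most $(2n\varphi+\sqrt{n\varphi})/s$.

For $s<1$, the inequality $z\log(1+1/z)\le\min(1,z^s/(1-s))$ gives $\tau\le c_sn\varphi$. For $s=1$, Jensen's Inequality gives $\tau\le R\log(1+n/R)$. This proves the first bound in (13). The second follows from (12), since (14) implies $\mathbb E[\log L_n]\ge0$. □

We now apply multi-level Monte Carlo (Giles, 2008). We use the antithetic halving of Goda et al. (2020), applied to the whole batch. For $\ell\ge1$, draw $2^\ell$ joint samples and let

$$Z_\ell=C_{2^\ell}-\tfrac12\big(C^{(1)}_{2^{\ell-1}}+C^{(2)}_{2^{\ell-1}}\big),\tag{17}$$

where the last two terms use the two halves of the batch.

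**Theorem 5** (Rate of the multi-level permanent estimator)**.** *For $T\ge16$, there is a fixed design with joint samples whose root mean square error on $\mathcal M_s(R)$ is at most*

$$\begin{cases}c_s\log\big(1+(R/\sqrt T)^s\big)&\text{if }0<s<1,\\[1mm] c_1\,(R/\sqrt T)\log^2(2\sqrt T/R)&\text{if }s=1\text{ and }T\ge R^2.\end{cases}\tag{18}$$

*Proof.* The terms $\log U_i$ cancel in (17), so Theorem 4 gives $\|Z_\ell\|_2\le c_s2^{-\ell}\Phi_s(2^\ell)$. One copy of $Z_\ell$ costs $4^\ell$ evaluations. Let $L$ be the largest integer with $4^L\le T/4$, and set

$$\Psi=\sum_{\ell=1}^L\Phi_s(2^\ell),\qquad N_\ell=\left\lceil\frac{T\,\Phi_s(2^\ell)}{2\Psi\,4^\ell}\right\rceil.$$

Average $N_\ell$ independent copies of $Z_\ell$, and sum over independent levels. The cost is at most $T/2+T/3$, and the variance is at most $c_s\Psi^2/T$. As $C_1=0$, the mean is $\mathbb E[C_{2^L}]$. Since $2^L>\sqrt T/4$, the bias is at most $c_s\Psi/\sqrt T$.

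It remains to bound $\Psi$. For $s<1$ we have $\Phi_s(n/2)\le2^{s-1}\Phi_s(n)$, so $\Psi\le c_s\Phi_s(\sqrt T)$. For $s=1$, the levels with $n=2^\ell\le R$ have $\Phi_1(n)\le n+n\log(2R/n)$, and these sum to $\mathcal O(R)$. There are $\mathcal O(\log(2\sqrt T/R))$ other levels, each contributing at most $R+R\log(2\sqrt T/R)$. □

By Chebyshev's Inequality, Theorems 2 and 5 together determine the best accuracy of a fixed design with joint samples. For $s<1$, $R^s\ge4$ and $T\ge16$, it is $\log(1+(R/\sqrt T)^s)$ up to constants depending on $s$. For $s=1$ and $R\ge4$, a small accuracy $\varepsilon$ costs $R^2/\varepsilon^2$ evaluations, up to a factor $\mathcal O(\log^4(1/\varepsilon))$.

For heavy tails, the exponent of $T$ itself gets worse. With an explicit likelihood, Jensen's Inequality bounds the bias of PCE by $\mathbb E[\log(1+U/m)]=\mathcal O(m^{-s})$. Its rate is then $T^{-s/(2s+1)}$ up to a logarithm. For $s<1/2$, this is faster than the $T^{-s/2}$ allowed by Theorem 2.

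## 4 Adaptive estimators

We now remove the quadratic cost using both adaptivity and a simulator. Draw $(x_0,y_0)\sim p(x,y)$ and an independent $q\sim\mathrm{Unif}(0,1)$. A *duel* starts by drawing a challenger $x'\sim p(x)$. If $\kappa(x',y_0)=0$, the challenger loses, and we count one round. Otherwise, put

$$\rho(y)=\frac{\kappa(x',y_0)\,\kappa(x_0,y)}{\kappa(x_0,y_0)\,\kappa(x',y)}\tag{19}$$

and repeat the following round until there is a verdict.

- With probability $q$, draw $y\sim p(y|x')$. The challenger wins with probability $\min(1,\rho(y))$.
- With probability $1-q$, draw $y\sim p(y|x_0)$. The challenger loses with probability $\min(1,1/\rho(y))$.

Keeping $(x_0,y_0,q)$ fixed, hold independent duels until a challenger wins. Let $G$ be the number of duels and $D$ the total number of rounds. The estimator is

$$X=\sum_{k=1}^{G-1}\frac1k-1.\tag{20}$$

It uses at most $4D$ evaluations.

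The first branch is the acceptance step of the exchange algorithm (Murray et al., 2006). The two branches are related by the identity of Bennett (1976), and racing them is the two-coin method of Gonçalves et al. (2017). The harmonic sum is inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). We add two observations. A uniform $q$ makes the mean exactly $I$, and the length of a duel is controlled however little its two likelihoods overlap.

**Theorem 6** (Expectation and cost of $X$)**.** *On $\mathcal M_1(R)$, we have $\mathbb E[X]=I$ and, for $t\ge1$,*

$$\mathbb P(D>t)\le\pi\sqrt{\frac{2R(1+\log t)}t}.\tag{21}$$

*Proof.* Write $U_0=U(x_0,y_0)$, $U'=U(x',y_0)$ and $r(y)=U(x',y)/U(x_0,y)$. Then $\rho(y)=r(y_0)/r(y)$. If $U'>0$, the two branches reach a verdict with probabilities

$$h_+=\mathbb E_{p(y)}\min\big(U(x',y),\,r(y_0)U(x_0,y)\big),\qquad h_-=h_+/r(y_0).$$

If $U'=0$, set $h_+=0$ and $h_-=1$. In both cases

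$$h_-\ge\mathbb P_{y\sim p(y|x_0)}\big(r(y)\ge r(y_0)\big).$$

Given $(x_0,x')$, the point $y_0$ is itself a draw from $p(y|x_0)$. The right side is therefore a p-value, and

$$\mathbb P(h_-\le u)\le u\quad\text{for }0\le u\le1.\tag{22}$$

In particular, each duel ends almost surely.

Put $\lambda=q/(1-q)$. The challenger wins with probability $qh_+/(qh_++(1-q)h_-)=\lambda U'/(\lambda U'+U_0)$. Given $\mathcal F=(x_0,y_0,q)$, the count $G$ is therefore geometric with parameter

$$\vartheta=\frac{\lambda V}{U_0},\qquad V=\mathbb E_{x'\sim p(x|y_0)}\left[\frac1{1+\lambda U'/U_0}\right].\tag{23}$$

Let $\lambda'$ be an independent copy of $\lambda$, so that $\mathbb P(\lambda'>z)=1/(1+z)$. With $x'\sim p(x|y_0)$, we can write $V=\mathbb P(\lambda'/U'>\lambda/U_0\mid\mathcal F)$. Given $y_0$, these two ratios are i.i.d. with a continuous law. Hence $V$ is uniform on $(0,1)$. Since $\mathbb E[\log\lambda]=0$ and $\mathbb E[\log V]=-1$,

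$$\mathbb E[X]+1=\mathbb E\sum_{k\ge1}\frac{(1-\vartheta)^k}k=\mathbb E[-\log\vartheta]=I+1.$$

For the cost, define two functions of $(x_0,y_0)$,

$$A=\mathbb E_{x'\sim p(x)}[\min(1/h_-,t)],\qquad B=U_0+\mathbb E_{x'\sim p(x|y_0)}[U'].$$

We have $\mathbb E[A]\le1+\log t$ by (22), and $\mathbb E[B]\le2R$. Jensen's Inequality in (23) gives $\vartheta\ge q/B$.

Each round ends its duel with probability at least $(1-q)h_-$. So the length $D_k$ of the $k$-th duel satisfies $\mathbb E[\min(D_k,t)|\mathcal F]\le A/(1-q)$. If $D>t$, then $\sum_{k\le G}\min(D_k,t)\ge t$. Wald's Identity and Markov's Inequality give

$$\mathbb P(D>t\mid\mathcal F)\le\min\left(1,\frac{AB}{q(1-q)t}\right)\le\sqrt{\frac{AB}{q(1-q)t}}.$$

Finally, $q$ is independent of $(A,B)$ and $\mathbb E[(q(1-q))^{-1/2}]=\pi$. The Cauchy–Schwarz Inequality gives (21). □

**Corollary 7.** *For $T\ge2$, there is an adaptive estimator with a simulator that, on $\mathcal M_1(R)$, makes at most $16T$ evaluations in expectation and has root mean square error $\mathcal O(\sqrt{R/T}\,\log^{5/2}T)$. The implied constant is absolute.*

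*Proof.* Let $L=\lfloor\log_2T\rfloor$ and $\Lambda=2\pi^2R(1+\log T)$. Then $\mathbb P(D>t)\le\sqrt{\Lambda/t}$ for $0<t\le T$. For each $\ell=0,\dots,L$, make

$$N_\ell=\left\lceil\frac{T}{(L+1)\sqrt{\Lambda2^\ell}}\right\rceil$$

independent runs, stopping each after at most $2^\ell$ rounds. Average $X\,\mathbf 1\{2^{\ell-1}<D\le2^\ell\}$ over these runs, and sum over $\ell$.

A run at level $\ell$ takes at most $\min(2^\ell,2\sqrt{\Lambda2^\ell})$ rounds in expectation. The expected total is therefore at most $4T$ rounds. Since $|X|\le1+\log D$, the variance is at most

$$\sum_{\ell=0}^L\frac{(1+\log T)^2\sqrt{\Lambda2^{1-\ell}}}{N_\ell}=\mathcal O\left(\frac{R\log^5T}T\right).$$

The bias is at most $\mathbb E[1+\log D;\,D>2^L]$. Integrating (21) shows that this is $\mathcal O(\sqrt{R/T}\log^{3/2}T)$. □

Stopping after $160T$ evaluations changes the output with probability at most $1/10$. Chebyshev's Inequality then gives an accuracy of the same order under a hard budget.

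We next show that this rate is optimal up to logarithms when $T\ge R$, and that it cannot be reached without the simulator. The second argument bounds the time needed to find a cycle, as is common in graph property testing (Goldreich and Ron, 2002).

**Theorem 8** (Lower bounds for adaptive estimators)**.** *Every estimator with accuracy $\varepsilon$ on $\mathcal M_\infty(R)$ satisfies*

$$\varepsilon\ge\frac12\log\left(1+\sqrt{\frac{R-1}{2T}}\right).\tag{24}$$

*If it uses only joint samples, then also*

$$\varepsilon\ge\frac12\log\frac R{4T^{2/3}}.\tag{25}$$

*Proof.* For (24), take $3/2\le M<R$ and $\Delta=\sqrt{(M-1)/(2T)}$. Use the template $W'$ from (5) with $\delta=1$, at the two parameters $M$ and $M/(1+\Delta)\ge1$. Their informations differ by $\log(1+\Delta)$.

By Lemma 10, we may replace all non-zero weights by one, at a cost of $o(1)$ in total variation. Each new non-parent query then reveals a Bernoulli variable with mean $1/M$ or $(1+\Delta)/M$. The Kullback–Leibler divergence of the second from the first is at most $\Delta^2/(M-1)=1/(2T)$. The chain rule and Pinsker's Inequality bound the total variation between the outputs by $1/2$. Apply Lemma 9 and let $M\uparrow R$.

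For (25), we may assume $R>M:=4T^{2/3}$. Use (5) with $\delta=1$ and $\Gamma<R/M$, and merge each column with its parent. In the run on $W'$, each new non-parent query is non-zero with probability $1/M$, independently of the past. The total number $H$ of such hits therefore has $\mathbb E[H^2]\le T/M+T^2/M^2$.

A query can close a cycle of hits only if both of its endpoints already meet a hit. There are at most $(2H)^2$ distinct queries of this kind. So a cycle appears with probability at most

$$\frac{4\,\mathbb E[H^2]}M\le\frac{4T}{M^2}+\frac{4T^2}{M^3}\le\frac5{16}.$$

Otherwise the design is neutral. Apply (4) and (6), and let $\Gamma\uparrow R/M$. □

## 5 A reduction to random arrays

This section proves the three lemmas behind the lower bounds. The first turns templates into genuine models.

**Lemma 9** (Realising a template)**.** *Take two templates admissible for a class, with informations $J$ and $J'$. Suppose the outputs of an estimator on their arrays are within total variation $1/2+o(1)$ as $S\to\infty$. Then its accuracy on the class satisfies $\varepsilon\ge|J-J'|/2$.*

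*Proof.* Fix $S$ so that the total variation is less than $3/5$. If the estimator draws at most $n$ samples, generate $n$ rows in advance. Give each row one child, or $n$ children if there is a simulator.

From a template we build a random model on $[0,1)^2$. Divide each axis into $K$ equal cells. Give the cells independent classes, and independent offsets $\alpha_u,\beta_v\sim\mathrm{Unif}[0,S]$. Draw weights $w_{uv}$ independently given the classes. View each cell as a circle, and mark a uniformly placed arc that occupies a fraction $e^{-\alpha_u}$ or $e^{-\beta_v}$ of it.

The model chooses the cells $(u,v)$ with probability proportional to $w_{uv}$, and then chooses $x,y$ uniformly in the marked arcs. Write $\bar w_{u\cdot}$, $\bar w_{\cdot v}$ and $\bar w$ for the row, column and overall means of the weights. Let $\kappa$ be the Lebesgue density. On the marked arcs,

$$\kappa(x,y)=\frac{w_{uv}e^{\alpha_u+\beta_v}}{\bar w},\qquad U(x,y)=\frac{w_{uv}\,\bar w}{\bar w_{u\cdot}\,\bar w_{\cdot v}}.\tag{26}$$

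By Hoeffding's Inequality and a union bound, all these means tend to one uniformly, in probability, as $K\to\infty$. By the law of large numbers, $I\to J$ and $\mathbb E_{p(x,y)}[U^s]\to\mathbb E[W^{1+s}]$ in probability. Admissibility is a strict inequality, so with probability tending to one the model is well defined and lies in the class.

Now compare the sampling law with a reference law in which the samples choose their cells uniformly, independently of each other and of the model. Let $u_i$ and $v_j$ be the sampled cells, and let $i(j)$ be the parent of column $j$. The density with respect to the reference law is

$$\prod_i\frac{\bar w_{u_i\cdot}}{\bar w}\ \prod_j\frac{w_{u_{i(j)}v_j}}{\bar w_{u_{i(j)}\cdot}}.$$

It differs by $o(1)$ in probability from $\prod_jw_{u_{i(j)}v_j}$. This product is bounded, and its mean tends to one because the cells are distinct with probability tending to one. By Scheffé's argument, the difference also tends to zero in $L^1$.

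Given distinct cells, weighting by this product produces exactly the array of the template. Each sample point is uniform in its cell, independently of the weights and offsets, because its arc was placed uniformly. The factor $1/\bar w$ in (26) shifts the finitely many sampled row offsets by $o(1)$, independently of their values. This costs $o(1)$ in total variation.

The estimator's output on the random model thus converges in total variation to its output on the array. Suppose $\varepsilon<|J-J'|/2$. Then, on each array, the output lies on the correct side of $(J+J')/2$ with probability at least $4/5$. The total variation is therefore at least $3/5$, a contradiction. □

In these models $\kappa$ is the normalised joint density, so knowing the overall constant does not evade the lower bounds.

**Lemma 10** (Neutral designs carry no information)**.** *Let $W,W'$ be coupled finite arrays taking finitely many values. The coupling may depend on the sample points and on the estimator's random seed. As $S\to\infty$, the total variation between the outputs on $W$ and $W'$ is at most*

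$$\mathbb P(\text{the design of the run on }W'\text{ is not neutral})+o(1).\tag{27}$$

*Proof.* Condition on the arrays, the points and the seed. A run is then determined by the vector $\gamma=(\alpha,\beta)\in[0,S]^N$, where $N$ counts the rows and columns. For each neutral set $E$, fix a witness $\gamma_E=(f,g)$. There are finitely many arrays and sets, so all coordinates of all witnesses are bounded in absolute value by a constant $c$.

Suppose the run on $(W',\gamma)$ has a neutral design $E$. By induction on the queries, the run on $(W,\gamma-\gamma_E)$ receives the same answers. It therefore has the same design and output.

The map $\gamma\mapsto\gamma-\gamma_E$ is injective, because its value determines $E$. It is a piecewise translation, so it preserves volume. Its image lies in $[-c,S+c]^N$. For any set $O$ of outputs, it follows that

$$\mathbb P_{W'}(O,\ \text{design neutral})\le\mathbb P_W(O)+(1+2c/S)^N-1.$$

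Averaging over the conditioning proves (27). □

The zeros in our examples are inessential. The error terms in both lemmas are uniform over estimators with a given number of samples. Adding a small known constant to $\kappa$ on the product of the marginal supports reveals nothing, and changes $U$ and the sampling law arbitrarily little. The hard models can therefore have $U$ bounded above and away from zero. Each then satisfies all the moment conditions of Foster (2021), although their logarithmic moments are not uniformly bounded.

**Lemma 11** (Matching moments)**.** *For each integer $m\ge1$ and each $\Gamma>4$, there are two finitely supported laws on $[1/\Gamma,1]$ with the same first $m$ moments, whose values of $\mathbb E[\log(1/\theta)]$ differ by at least $\log(\sqrt\Gamma/(4m))$.*

*Proof.* Let $F(\phi)=\sum_{|j|<m}(1-|j|/m)e^{ij\phi}\ge0$ be the Fejér kernel. For $\nu\in\{0,1\}$, let $\phi$ take the values $\pi(2k+\nu)/(2m)$, $0\le k<2m$, with probabilities $F(\phi)/(2m)$. Summing over roots of unity gives

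$$\mathbb E_\nu[\cos((2ml+j)\phi)]=(-1)^{\nu l}(1-|j|/m),\qquad l\in\mathbb Z,\ |j|\le m.\tag{28}$$

Set $r=1-2/\sqrt\Gamma$ and $\theta=|1-re^{i\phi}|^2/4\in[1/\Gamma,1]$. For $k\le m$, the power $\theta^k$ is a cosine polynomial of degree at most $m$. By (28) with $l=0$, its mean does not depend on $\nu$.

Next, $\log(1/\theta)=\log4+2\sum_{k\ge1}r^k\cos(k\phi)/k$. The difference between its two means is therefore

$$4\sum_{l\ge1\text{ odd}}\ \sum_{|j|<m}\left(1-\frac{|j|}m\right)\frac{r^{2ml+j}}{2ml+j}\ \ge\ 2\sum_{l\ge1\text{ odd}}\frac{r^{2ml}}l=\log\frac{1+r^{2m}}{1-r^{2m}}.$$

The inequality holds because $t\mapsto r^t/t$ is convex, and the weights $1-|j|/m$ are symmetric and sum to $m$. Finally, $1-r^{2m}\le2m(1-r)=4m/\sqrt\Gamma$. □

## References

Zhidong Bai and Tailen Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131(4):528–552, 2005.

Charles H Bennett. Efficient estimation of free energy differences from Monte Carlo data. *Journal of Computational Physics*, 22(2):245–268, 1976.

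Adam Block and Abhishek Shetty. Partition function estimation under bounded f-divergence. *arXiv preprint arXiv:2602.23535*, 2026.

Morris H DeGroot. Unbiased sequential estimation for binomial populations. *The Annals of Mathematical Statistics*, 30(1):80–101, 1959.

Adam Foster. Statistical estimation of mutual information. Manuscript, September 2021.

Adam Foster, Martin Jankowiak, Matthew O'Meara, Yee Whye Teh, and Tom Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *Artificial Intelligence and Statistics*, pages 2959–2969, 2020.

Michael B Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

Takashi Goda, Tomohiko Hironaka, and Takeru Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stochastic Analysis and Applications*, 38(4):581–600, 2020.

Oded Goldreich and Dana Ron. Property testing in bounded degree graphs. *Algorithmica*, 32(2):302–343, 2002.

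Flávio B Gonçalves, Krzysztof Łatuszyński, and Gareth O Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 31(4):732–745, 2017.

Zaid Harchaoui, Lang Liu, and Soumik Pal. Asymptotics of entropy-regularized optimal transport via chaos decomposition. *arXiv preprint arXiv:2011.08963*, 2020.

Mark Jerrum, Alistair Sinclair, and Eric Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4):671–697, 2004.

Simiao Jiao, Yihong Wu, and Jiaming Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. *arXiv preprint arXiv:2503.14619*, 2025.

John D Kalbfleisch. Likelihood methods and nonparametric tests. *Journal of the American Statistical Association*, 73(361):167–170, 1978.

Dennis V Lindley. On a measure of the information provided by an experiment. *The Annals of Mathematical Statistics*, 27(4):986–1005, 1956.

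David McAllester and Karl Stratos. Formal limitations on the measurement of mutual information. In *Artificial Intelligence and Statistics*, 2020.

Iain Murray, Zoubin Ghahramani, and David J C MacKay. MCMC for doubly-intractable distributions. In *Uncertainty in Artificial Intelligence*, 2006.

Ben Poole, Sherjil Ozair, Aäron van den Oord, Alex Alemi, and George Tucker. On variational bounds of mutual information. In *International Conference on Machine Learning*, pages 5171–5180, 2019.

Kenneth J Ryan. Estimating expected information gains for experimental designs with application to the random fatigue-limit model. *Journal of Computational and Graphical Statistics*, 12(3):585–603, 2003.

Feras A Saad, Marco Cusumano-Towner, and Vikash K Mansinghka. Estimators of entropy and information via inference in probabilistic models. In *Artificial Intelligence and Statistics*, 2022.

Jiaming Song and Stefano Ermon. Understanding the limitations of variational mutual information estimators. In *International Conference on Learning Representations*, 2020.

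Aäron van den Oord, Yazhe Li, and Oriol Vinyals. Representation learning with contrastive predictive coding. *arXiv preprint arXiv:1807.03748*, 2018.

Bas van Opheusden, Luigi Acerbi, and Wei Ji Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *arXiv preprint arXiv:2001.03985*, 2020.

Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.
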